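# Bounded Model Checking of a Fixed LTL Formula: Polynomial Thresholds or PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an LTL formula, or any ω-regular language, describing the erroneous behaviours of finite transition systems given by circuits. We prove two dichotomies. Either errors can always be found at a depth linear in the diameter, or detecting them is PSPACE-complete on systems of constant diameter. Either they can always be found at a depth polynomial in the recurrence diameter, or detecting them is PSPACE-complete even when a bound on the recurrence diameter is given in unary. The second dichotomy extends to existential CTL\*, with subsystem size in place of depth. For an LTL formula given as input, deciding which case holds is PSPACE-complete for the first dichotomy and EXPSPACE-complete for the second.

## 1 Introduction

Aravantinos, Caferra and Peltier [ACP11] translate Linear Temporal Logic (LTL) into propositional schemata. Their schema has a parameter $\mathsf n$, which measures the length of an ultimately periodic model. Giving successive values to $\mathsf n$ amounts to bounded model checking (BMC) [BCC+03], which needs a stopping criterion to be complete. Reasoning on the schema itself is complete, but it is a PSPACE-complete problem. They suggest that the connection could lead to new ways of making BMC complete. We determine for which formulae polynomially many instances suffice, and show that for every other formula the full difficulty of PSPACE is unavoidable.

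The usual stopping criteria, called *completeness thresholds*, are expressed in terms of the diameter or the recurrence diameter of the system [BCC+03, CKOS04]. Kroening et al. [KOS+11] identify a class of formulae whose threshold is linear in the recurrence diameter, and give non-linear examples. Bundala, Ouaknine and Worrell [BOW12] prove that linearity is PSPACE-complete to decide for Büchi automata. They also show that thresholds are linear or exponential for languages of finite words, and linear or at least quadratic for ω-regular languages.

A large threshold only shows that one encoding fails. It leaves open that induction, or a better encoding, could succeed with a few small SAT queries. The closest work on this question is by de Haan and Szeider [dHS16]. They classify the fragments of temporal logics obtained by dropping $\mathrm X$ or $\mathrm U$, and obtain PSPACE-hardness for particular formulae when the recurrence diameter is given in unary.

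We classify the formulae one by one. Every ω-regular language of errors falls into exactly one row of the following table (Theorems 9 and 19). Each entry gives the threshold, followed by the complexity of finding an error in a system given by circuits, when a bound $n$ on the measure is supplied in unary. *Traps* and *gates* are finite obstructions defined below.

| | diameter $\le n$ | recurrence diameter $\le n$ |
|---|---|---|
| no trap | $O(n)$; in NP | $O(n)$; in NP |
| a trap, no gate | infinite; PSPACE-complete | $n^{O(1)}$; in NP |
| a gate | infinite; PSPACE-complete | $2^{\Omega(n)}$; PSPACE-complete |

Thus, unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$, whenever some polynomial-time algorithm with a SAT oracle solves one of these problems, plain BMC solves it at polynomial depth.

We also determine the cost of classifying an LTL formula. A trap exists iff a certain sequential schema of polynomial size is satisfiable, and this question is PSPACE-complete. The existence of a gate is EXPSPACE-complete. The same lower bound applies to the linearity problem for LTL formulae, so the exponential space obtained by applying [BOW12] to the automaton of a formula is necessary.

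Several ingredients are borrowed. Nested loops as a source of long counterexamples appear in [KOS+11, BOW12], and tree-like counterexamples in [CJLV02]. The alternative between polynomial growth and double self-embedding is classical for grammars [AU71]. Traps resemble the semigroup inequalities of [PW97]. Checking an exponentially wide computation at an address announced later goes back to [VS85].

Section 2 fixes the notation. Sections 3 and 4 treat the diameter and the recurrence diameter. Section 5 studies the recognition of gates. Section 6 discusses the scope of the results and Section 7 lists open questions.

## 2 Definitions and notations

### 2.1 LTL

Formulae are built from $\top$ and a finite set $\mathcal P$ of propositions with $\neg,\wedge,\mathrm X,\mathrm U$ and the usual abbreviations. A formula $\phi$ of size $|\phi|$ defines a language $L(\phi)\subseteq\Sigma^\omega$, where $\Sigma=2^{\mathcal P}$. This language is accepted by a Büchi automaton with $2^{O(|\phi|)}$ states [VW94].

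Throughout, $L$ is accepted by a Büchi automaton $\mathcal A$ with $k$ states. It represents the *negation* of a specification. Constants in asymptotic notation may depend on $L$.

**Definition 1.** For nonempty words $u,v$, we write $u\sim v$ iff, for all words $x,z$ and all nonempty $y$,
$$xuzy^\omega\in L\iff xvzy^\omega\in L\qquad\text{and}\qquad x(uz)^\omega\in L\iff x(vz)^\omega\in L.$$

This is a congruence of finite index [Arn85]. We fix $h\ge1$ such that $u^h\sim u^{2h}$ for every nonempty $u$. For $L=L(\phi)$ we take $h=|\phi|+1$. Indeed, by the general stuttering theorem [KS05], a factor $u$ followed by $|\phi|+1$ further copies of $u$ can be deleted without changing the truth of $\phi$, even at infinitely many disjoint places.

### 2.2 Systems and thresholds

**Definition 2.** A *system* is a finite directed graph with a distinguished state, its *root*, and a labelling $\ell$ of its states by $\Sigma$. A path $s_0\dots s_r$ has *length* $r$ and *trace* $\ell(s_0)\cdots\ell(s_{r-1})$. It is *simple* if its states are distinct.

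A *witness* is an infinite path from the root whose trace is in $L$. A *lasso* is an infinite path $\pi\rho^\omega$, where $\rho$ is closed and nonempty. Its length is $|\pi|+|\rho|$.

A *homomorphism* of systems preserves the root, the labels and the edges. A *subsystem* is a subgraph containing the root.

The product $T\times\mathcal A$ has an edge $(s,q)\to(s',q')$ when $s\to s'$ in $T$ and $\mathcal A$ can go from $q$ to $q'$ on $\ell(s)$. The edge is *accepting* if $q$ is.

**Lemma 3.** *If a system with $N$ states has a witness, it has a lasso witness $\pi\rho^\omega$ in which each of $\pi,\rho$ leaves every state at most $k$ times. Its length is at most $2kN$.*

*Proof.* In the product, some accepting edge lies on a cycle reachable from an initial pair. Take a simple cycle through this edge and a simple path to its source, and project them. ∎

The *diameter* $\mathrm{dm}(T)$ is the greatest distance from a state to a state reachable from it. The *recurrence diameter* $\mathrm{rd}(T)$ is the greatest number of states on a simple path. Thus $\mathrm{dm}(T)<\mathrm{rd}(T)$.

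A system is *symbolic* if its states are the bit vectors of some length and its edges and labels are given by Boolean circuits.

**Definition 4.** Let $\mu$ be $\mathrm{dm}$ or $\mathrm{rd}$.

- The *threshold* $\mathrm{ct}^\mu_L(n)\in\mathbb N\cup\{\infty\}$ is the supremum of the length of a shortest lasso witness, over the systems $T$ that have a witness and satisfy $\mu(T)\le n$.
- The problem $\mathrm{MC}^\mu(L)$ asks whether a symbolic system $T$ has a witness, given $n$ in unary and the promise that $\mu(T)\le n$.

We say that such a problem is in NP if some NP language agrees with it on the inputs that satisfy the promise. This holds whenever the threshold is polynomially bounded. The problem is always in PSPACE, by searching the product.

### 2.3 Schemata

A *sequential propositional schema* (SPS) is a Boolean combination of propositions $p_j$, $p_{\mathsf n+j}$ and iterations $\bigwedge_{\mathsf i=0}^{\mathsf n-1}s$. Here $j\in\mathbb N$, and $s$ is a Boolean combination of propositions $p_{\mathsf i+j}$. Iterated disjunctions are obtained by negation. An SPS is satisfiable if some value of $\mathsf n$ turns it into a satisfiable propositional formula.

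**Theorem 5 ([ACP11]).** *Satisfiability of SPS is PSPACE-complete when numbers are written in unary.*

## 3 The diameter

### 3.1 Traps

In a system of small diameter, every long path has a shortcut. A trap records that taking shortcuts can destroy a witness.

**Definition 6.** A *trap* for $L$ consists of nonempty words $u,w,x,y,z$ such that, with $e=u^h$ and $b=(ewe)^h$, one of the following holds:

1. $xezy^\omega\in L$ and $xbzy^\omega\notin L$;
2. $x(ez)^\omega\in L$ and $x(bz)^\omega\notin L$.

The words $e$ and $b$ begin with the same letter. They satisfy $ee\sim e$ and $eb\sim be\sim bb\sim b$.

**Lemma 7.** *If $L$ has no trap, then $\mathrm{ct}^{\mathrm{dm}}_L(n)=O(n)$.*

*Proof.* Let $N$ be the index of $\sim$. By Ramsey's theorem there is a constant $R$ such that every sequence of $R$ nonempty words contains $2hN+1$ adjacent groups whose concatenations all lie in one idempotent class.

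Let $\mathrm{dm}(T)\le n$ and let $\pi\rho^\omega$ be a shortest lasso witness. Suppose that $\pi$ or $\rho$ has length at least $R(n+1)+2$. Leave aside the first and last steps of that path, and cut out $R$ consecutive subpaths of length $n+1$. Grouping them gives consecutive subpaths $\pi_0,\dots,\pi_{2hN}$, each longer than $n$, whose traces are all equivalent to a word $u$ with $uu\sim u$.

For each odd $i$, choose a path of length at most $n$ with the same endpoints as $\pi_i$, and let $w_i$ be its trace. There are $hN$ odd indices, so $h$ of the words $uw_iu$ are equivalent to a single word $w$. Replace the corresponding $h$ subpaths by their shortcuts.

The trace of $\pi_0\cdots\pi_{2hN}$ was equivalent to $e=u^h$. It is now equivalent to $b=(ewe)^h$. The new lasso is shorter, so it is not a witness. If the change took place in $\pi$, we have a trap of the first kind. If it took place in $\rho$, we rotate the loop so that it starts at $\pi_0$, and obtain a trap of the second kind. Hence both $\pi$ and $\rho$ are shorter than $R(n+1)+2$. ∎

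### 3.2 Embedding computations

**Lemma 8.** *If $L$ has a trap, there is a constant $n_0$ such that $\mathrm{ct}^{\mathrm{dm}}_L(n_0)=\infty$ and $\mathrm{MC}^{\mathrm{dm}}(L)$ is PSPACE-hard with $n=n_0$.*

*Proof.* Take a deterministic polynomial-space machine and an input. Let halting configurations be their own successors, and let $N$ be the number of codes of configurations.

The system has *junctions* $(i,\gamma)$, where $0\le i\le N$ and $\gamma$ is a configuration, and one more junction $\mathit{end}$. All junctions are labelled by the first letter of $e$. Let $\mathit{start}=(0,\gamma_0)$, where $\gamma_0$ is the initial configuration. We add the following paths, each with fresh internal states:

- a path with trace $x$ from a fresh root to $\mathit{start}$;
- a path with trace $e$ from $(i,\gamma)$ to $(i+1,\gamma')$, where $\gamma'$ is the successor of $\gamma$;
- a path with trace $e$ from $(N,\gamma)$ to $\mathit{end}$, if $\gamma$ is accepting;
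- paths with trace $b$ from $(i,\gamma)$ to $\mathit{end}$ and to every $(j,\gamma')$ with $j>i$.

For a trap of the first kind, we attach to $\mathit{end}$ a fresh lasso with trace $ezy^\omega$. For the second kind, we add a return path with trace $ez$ from $\mathit{end}$ to $\mathit{start}$. Circuits for this system can be built in polynomial time. Unused codes become isolated states with a loop.

Any path between two junctions that avoids the return path can be replaced by a single $b$-path. Hence any junction reachable from another is reached with at most two $b$-paths and one return path. The diameter is therefore bounded by a constant depending only on the trap.

Call a path from $\mathit{start}$ to the next visit of $\mathit{end}$ a *pass*. A pass made only of $e$-paths exists iff the machine accepts. Such a pass yields a witness, since $e^{N+2}\sim e$.

Every other pass has a trace $g$ with $ge\sim b$. Consider a lasso from the root that uses only such passes. In the first case it contains exactly one pass. In the second case it visits $\mathit{start}$ infinitely often, so we may let its loop begin there. Replacing the factors $ge$ by $b$, one at a time, turns its trace into $xbzy^\omega$ or $x(bz)^\omega$. So it is not a witness.

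By Lemma 3, the system has a witness iff the machine accepts. In that case every lasso witness is longer than $N$, which is unbounded. ∎

### 3.3 Consequences

Lemmas 7 and 8 give the first dichotomy.

**Theorem 9.** *Let $L$ be ω-regular. If $L$ has no trap, then $\mathrm{ct}^{\mathrm{dm}}_L(n)=O(n)$ and $\mathrm{MC}^{\mathrm{dm}}(L)$ is in NP. Otherwise, already for some constant diameter, the threshold is infinite and the problem is PSPACE-complete.*

The words of a trap may be long, and they occur many times in Definition 6. A schema can examine all these occurrences in parallel.

**Theorem 10.** *From an LTL formula $\phi$ one can compute in polynomial time an SPS that is satisfiable iff $L(\phi)$ has a trap. Deciding whether $L(\phi)$ has a trap is PSPACE-complete.*

*Proof.* We adapt the encoding of subformulae in [ACP11]. Since $h=|\phi|+1$, the four infinite words of Definition 6 are lasso-shaped patterns with $O(|\phi|^2)$ occurrences of the unknowns $u,w,x,y,z$.

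An unknown $\xi$ is represented by propositions $p^\xi$, for $p\in\mathcal P$, and by a proposition $\mathrm{in}^\xi$ marking its positions. We require
$$\mathrm{in}^\xi_0\wedge\neg\mathrm{in}^\xi_{\mathsf n}\wedge\bigwedge_{\mathsf i=0}^{\mathsf n-1}(\mathrm{in}^\xi_{\mathsf i+1}\Rightarrow\mathrm{in}^\xi_{\mathsf i}).$$

For every occurrence $o$ of $\xi$ and every subformula $\psi$, we introduce a proposition $[\psi]^o$. For each $\mathsf i<\mathsf n$ such that $\mathrm{in}^\xi_{\mathsf i}$ holds, we require $[p]^o_{\mathsf i}\Leftrightarrow p^\xi_{\mathsf i}$, the truth tables of $\top,\neg,\wedge$, and
$$[\mathrm X\psi]^o_{\mathsf i}\Leftrightarrow[\psi]^o_{\mathsf i+1},\qquad
[\psi\mathrm U\chi]^o_{\mathsf i}\Leftrightarrow[\chi]^o_{\mathsf i}\vee\big([\psi]^o_{\mathsf i}\wedge[\psi\mathrm U\chi]^o_{\mathsf i+1}\big).$$
For the other $\mathsf i<\mathsf n$, we require $[\psi]^o_{\mathsf i}\Leftrightarrow[\psi]^o_{\mathsf i+1}$.

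We link each occurrence $o$ to its successor $o'$ by $[\psi]^o_{\mathsf n}\Leftrightarrow[\psi]^{o'}_0$. The successor of the last occurrence of a pattern is the first occurrence of its loop. Finally, for each pattern and each subformula $\psi\mathrm U\chi$, we require that $\neg[\psi\mathrm U\chi]\vee[\chi]$ holds at some marked position of some occurrence in the loop.

These conditions form an SPS of polynomial size. They describe labellings of the four infinite words that are locally consistent and postpone no eventuality forever. By induction on subformulae, the only such labelling of a word is its labelling by truth values. Conversely, that labelling repeats with the loop, so it satisfies the conditions for any five nonempty words of length at most $\mathsf n$.

Let $v_1,\dots,v_4$ be the propositions $[\phi]^o_0$ for the first occurrences of the four patterns, in the order of Definition 6. Adding $(v_1\wedge\neg v_2)\vee(v_3\wedge\neg v_4)$ gives the required schema. Theorem 5 yields membership in PSPACE.

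For hardness we reduce LTL satisfiability [SC85]. Given $\psi$, let $\phi=\psi\wedge\mathrm Gp$ with $p$ fresh. If $\psi$ is unsatisfiable, there is no trap. Otherwise $\phi$ has a model $xu^\omega$ with $x$ nonempty. Taking $y=z=u$, and for $w$ a letter without $p$, gives a trap. ∎

## 4 The recurrence diameter

We first argue for an arbitrary *property*. By this we mean a class $\mathcal W$ of systems such that $T'\in\mathcal W$ whenever some $T\in\mathcal W$ has a homomorphism to $T'$. The systems that have a witness for $L$ form a property $\mathcal W_L$. The problem $\mathrm{MC}^{\mathrm{rd}}(\mathcal W)$ is defined as in Definition 4.

### 4.1 Gates

**Definition 11.** A *context* is a system $A$ with a list of states called *holes*. The system $A[G_1,\dots,G_r]$ is obtained by gluing the roots of disjoint copies of the $G_i$ onto the holes. Glued states must have the same label, and the root of the result is that of $A$. We write $G\vee H$ for $G$ and $H$ glued at their roots.

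For systems with the same root label, $G\le H$ means that $D[G]\in\mathcal W$ implies $D[H]\in\mathcal W$, for every one-hole context $D$. We write $G\equiv H$ if $G\le H\le G$.

Contexts compose, so they are monotone for $\le$, and so is $\vee$. A homomorphism from $G$ to $H$ gives $G\le H$. In particular,
$$G\le G\vee H\qquad\text{and}\qquad G\vee G\equiv G.\tag{1}$$
Thus every property can simulate disjunction. A gate simulates conjunction.

**Definition 12.** A *gate* for $\mathcal W$ consists of systems $G_0\le G_1$, a two-hole context $A$ and a one-hole context $D$ such that
$$A[G_1,G_1]\equiv G_1,\qquad A[G_0,G_1]\equiv A[G_1,G_0]\equiv G_0,$$
and such that $D[G_1]\in\mathcal W$ and $D[G_0]\notin\mathcal W$. A gate for $L$ is a gate for $\mathcal W_L$.

The root and the two holes of $A$ are distinct, since otherwise (1) would give $G_1\le G_0$.

**Definition 13.** A *cactus* is a system assembled along a rooted tree. Each node carries a system, its *piece*, and the root of a child's piece is glued onto a state of its parent's piece. The *height* is the greatest number of nodes on a branch.

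It is an *$m$-cactus* if the height, the number of children of each node and the number of states of each piece are all at most $m$. A lone state without edges counts as a cactus with no node.

A simple path cannot cross a gluing state twice. The number of pieces whose edges it uses is therefore at most twice the height.

### 4.2 Embedding quantified formulae

**Lemma 14.** *If $\mathcal W$ has a gate, then $\mathrm{MC}^{\mathrm{rd}}(\mathcal W)$ is PSPACE-hard. Moreover, for every $j\ge1$ there is a system in $\mathcal W$, of recurrence diameter $O(j)$, all of whose subsystems in $\mathcal W$ have at least $2^j$ states.*

*Proof.* Consider a quantified Boolean formula $\forall x_1\exists x_2\cdots\forall x_{2j-1}\exists x_{2j}\,\theta$. For a bit string $v$ of length $2j$, let $H_v$ be $G_1$ if $\theta(v)$ holds, and $G_0$ otherwise. For shorter $v$ of even length, let
$$H_v=A[\,H_{v00}\vee H_{v01},\ H_{v10}\vee H_{v11}\,].$$

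We claim that $H_v\equiv G_1$ if the formula remaining after the assignment $v$ is true, and $H_v\le G_0$ otherwise. Argue by downward induction on $|v|$. By (1) and $G_0\le G_1$, each disjunction is equivalent to $G_1$ if one of its arguments is, and is at most $G_0$ if both are. Monotonicity and Definition 12 then give the claim for $H_v$.

Hence $D[H_\varepsilon]\in\mathcal W$ iff the formula is true. This system is a cactus of height $j+2$ whose pieces are copies of $D,A,G_0,G_1$. Its recurrence diameter is therefore $O(j)$. A state outside $D$ is named by a string $v$ and a non-root state of the piece at $v$. Labels and edges are computed from these names by evaluating $\theta$, so the system has circuits constructible in polynomial time.

For the second statement, let $B_0=G_1$ and $B_{i+1}=A[B_i,B_i]$. Then $D[B_j]\in\mathcal W$, and it contains $2^j$ disjoint copies of $G_1$ at its leaves. Replacing any one of them by $G_0$ gives a system outside $\mathcal W$. A subsystem that misses this copy is also a subsystem of the modified system, so it is outside $\mathcal W$ as well. ∎

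### 4.3 Extracting a gate

**Definition 15.** A *typing* for $\mathcal W$ is a map $\tau$ from systems to a finite set such that:

- $\tau(G)$ determines the root label of $G$ and whether $G\in\mathcal W$;
- $\tau(G)=\tau(H)$ implies $\tau(D[G])=\tau(D[H])$ for every one-hole context $D$.

The property $\mathcal W$ has *cactus covers* if every $T\in\mathcal W$ receives a homomorphism from an $O(\mathrm{rd}(T))$-cactus that belongs to $\mathcal W$.

Systems of the same type are equivalent, and contexts act on types.

**Lemma 16.** *Let $\mathcal W$ have a typing $\tau$ and cactus covers. Then one of the following holds:*

1. *every $T\in\mathcal W$ with $\mathrm{rd}(T)\le n$ has a subsystem in $\mathcal W$ with $n^{O(1)}$ states;*
2. *$\mathcal W$ has a gate in which $G_0$ is a subsystem of $G_1$ and the equivalences of Definition 12 are equalities of types.*

*Proof.* Let $T\in\mathcal W$ with $\mathrm{rd}(T)\le n$, and let $m=O(n)$ be given by Definition 15. Among the $m$-cacti in $\mathcal W$ that map to $T$, choose $K$ with the fewest nodes.

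For a node $\nu$, let $K_\nu$ be the system formed by its subtree. A *pruning* of $K_\nu$ is obtained by deleting one or more subtrees. Deleting the whole tree leaves the root state alone. The *colour* of $\nu$ is the pair $(\tau(K_\nu),P_\nu)$, where $P_\nu$ is the nonempty set of types of its prunings. The number of colours depends only on $\tau$.

*Case 1: no node has two incomparable descendants of its own colour.* Let $N_j$ be the greatest number of nodes in a subtree that uses at most $j$ colours. In such a subtree, the nodes coloured like the top node lie on one branch. Removing this branch leaves at most $m^2$ subtrees, each using at most $j-1$ colours. Hence
$$N_0=0,\qquad N_j\le m+m^2N_{j-1}.$$
So $K$ has polynomially many states, and its image is a subsystem of $T$ in $\mathcal W$. If this case occurs for every $T$, the first alternative holds.

*Case 2: some node $\nu$ and two incomparable descendants $\nu_1,\nu_2$ have the same colour $(t,P)$.* Write
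$$K=D[K_\nu],\qquad K_\nu=C[K_{\nu_1},K_{\nu_2}].$$
Then $C[t,t]=t$. By minimality of $K$, we have $D[G]\notin\mathcal W$ whenever $\tau(G)\in P$. Pruning $K_{\nu_1}$ or $K_{\nu_2}$ also prunes $K_\nu$, so the maps
$$\kappa_1(g)=C[g,t],\qquad\kappa_2(g)=C[t,g]$$
send $P$ into $P$.

The two holes of $C$ may turn a defective argument into different defective types, and the disjunction of two such types need not be defective. We therefore look for one defective type that both holes preserve.

Let $S$ be the finite semigroup of maps $P\to P$ generated by $\kappa_1$ and $\kappa_2$. Each of its elements is induced by a one-hole context that fixes $t$. Choose an idempotent $\eta$ in the minimal ideal of $S$. Then $\eta S\eta$ is a group with identity $\eta$. If $\gamma_i$ is the inverse of $\eta\kappa_i\eta$ in this group, then
$$\eta\kappa_1\gamma_1=\eta\kappa_2\gamma_2=\eta.$$

Let $E,F_1,F_2$ be contexts that fix $t$ and induce $\eta,\gamma_1,\gamma_2$. Put
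$$A[X,Y]=E\big[C[F_1[X],F_2[Y]]\big].$$
Then $A[t,t]=t$. For any $f\in\eta(P)$ we have $A[f,t]=A[t,f]=\eta(f)=f$. Take $G_1=K_\nu$, and take for $G_0$ a pruning of type $f$. This is the required gate. ∎

### 4.4 The case of ω-regular languages

Consider a system in which the root and some other states are declared *ports*. Its *profile* consists of the labels of the ports, together with the true facts of the following forms. Here $s,s'$ are ports, $q,q'$ are states of $\mathcal A$, and paths are taken in the product.

- There is a nonempty path from $(s,q)$ to $(s',q')$.
- There is such a path containing an accepting edge.
- There is a path from $(s,q)$ containing infinitely many accepting edges.

**Lemma 17.** *When systems are glued at ports, the profile of the result is a monotone function of their profiles, computable in polynomial time. The profile with the root as only port is a typing for $\mathcal W_L$, and inclusion of such profiles implies $\le$.*

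*Proof.* A path between ports of the glued system splits, at its visits to ports, into paths lying in single parts. An infinite path either splits in this way into infinitely many paths, or stays in one part after its last visit to a port. So all facts about the result are obtained by reachability and cycle detection in the graph of facts about the parts. The existence of a witness is read from the facts of the third form. ∎

**Lemma 18.** *The property $\mathcal W_L$ has cactus covers.*

*Proof.* We use loop erasure. Given a finite path, let $s_0$ be its first state and $\lambda_0$ its part up to the last visit of $s_0$. Let $s_1$ be the next state, and continue in the same way. We obtain a simple path $s_0\dots s_r$ with the original endpoints, and closed paths $\lambda_i$ at $s_i$ that avoid $s_0,\dots,s_{i-1}$. Each $\lambda_i$ splits into *excursions*, that is, nonempty closed paths visiting $s_i$ only at their ends.

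Let $\mathrm{rd}(T)\le n$ and let $\pi\rho^\omega$ be given by Lemma 3. A subpath of $\pi$ or $\rho$ contains at most $k$ excursions from any one state.

*Claim.* Let $\sigma$ be a simple path of $T$ with $j$ states, ending at $s$. Let $\lambda$ be an excursion from $s$ within $\pi$ or $\rho$ that avoids the other states of $\sigma$. Then $\lambda$ lifts to a closed path at the root of a cactus mapping to $T$, the root being sent to $s$. This cactus has height at most $n-j+1$, at most $n$ states per piece, and at most $kn$ children per node.

We argue by induction on $|\lambda|$. If $|\lambda|=1$, take one state with a loop. Otherwise remove the first and last edges of $\lambda$ and erase loops, obtaining $s_0\dots s_r$ and $\lambda_0,\dots,\lambda_r$. The top piece is the cycle $s\,s_0\dots s_r\,s$. Each path $\sigma s_0\dots s_i$ is simple and has more than $j$ states, and $\lambda_i$ avoids all its states but the last. Apply the induction hypothesis to each excursion of $\lambda_i$, and glue the results at $s_i$. This proves the claim.

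Now erase the loops of $\pi$ and use the resulting simple path as top piece. Apply the claim with $j=1$ to the erased excursions and to the excursions into which $\rho$ splits. Glue the resulting cacti at the corresponding states. We obtain a $2kn$-cactus that maps to $T$ and contains a lift of $\pi\rho^\omega$. ∎

### 4.5 Consequences

**Theorem 19.** *Let $L$ be ω-regular. If $L$ has no gate, then $\mathrm{ct}^{\mathrm{rd}}_L(n)=n^{O(1)}$ and $\mathrm{MC}^{\mathrm{rd}}(L)$ is in NP. Otherwise $\mathrm{ct}^{\mathrm{rd}}_L(n)=2^{\Omega(n)}$ and the problem is PSPACE-complete.*

*Proof.* Lemma 16 applies by Lemmas 17 and 18. Without a gate it gives a subsystem of polynomial size, and Lemma 3 gives a short lasso in it. With a gate, apply Lemma 14, noting that the states of a lasso witness induce a subsystem in $\mathcal W_L$. ∎

A language with a gate also has a trap, by Lemma 7 and $\mathrm{dm}<\mathrm{rd}$. This completes the table of the introduction.

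*Example 20.* The formula $\mathrm{GF}p$ belongs to the first row, since it suffices to reach a suitable $p$-state and return to it. The formula $\mathrm Gp$ belongs to the second row. It has a trap, and a witness can be closed at its first repeated state.

For the third row, take letters $a_0,a_1,c,d$. Consider the words of $a_0\{a_0,a_1,c\}^*d^\omega$ in which $a_0$ and $a_1$ alternate once $c$ is erased. Section 5.2 shows how to express this in LTL.

Let $B^i_0$ be a cycle with trace $ca_i$, rooted at $c$. Let $B^i_{j+1}$ be a cycle with trace $ca_ica_ica_i$, rooted at the first $c$, with a copy of $B^{1-i}_j$ glued at each of the other two $c$-states. Glue $B^1_j$ at the $c$-state of a lasso with trace $a_0ca_0d^\omega$.

The recurrence diameter is $O(j)$, and traversing every cycle once gives a witness. Every gluing state lies between two equal letters, so a witness must enter the system glued there. Every witness therefore visits all $2^j$ innermost cycles.

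The dichotomy also holds for branching time. *Existential CTL\** formulae are built from literals with $\wedge$, $\vee$ and $\mathrm E\psi$. Here $\psi$ is built from such formulae with $\wedge,\vee,\mathrm X,\mathrm U,\mathrm G$, and $\mathrm E$ ranges over infinite paths.

**Theorem 21.** *Let $\mathcal W$ be the class of systems whose root satisfies a fixed existential CTL\* formula. Either every $T\in\mathcal W$ with $\mathrm{rd}(T)\le n$ has a subsystem in $\mathcal W$ with $n^{O(1)}$ states and $\mathrm{MC}^{\mathrm{rd}}(\mathcal W)$ is in NP, or $\mathcal W$ has a gate and the problem is PSPACE-complete.*

*Proof.* Homomorphisms preserve existential formulae, so $\mathcal W$ is a property. It is definable in monadic second-order logic, through the μ-calculus [Dam94], say with quantifier depth $q$. The monadic second-order theory of depth $q$ of a rooted system is a typing, by the composition theorem for gluing [CE12].

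We construct cactus covers by induction on the formula. A literal is covered by a lone state, a disjunction by a cover of a true disjunct, and a conjunction by two covers glued onto a one-state piece.

For $\mathrm E\psi$, regard the maximal state subformulae $\chi_1,\dots,\chi_r$ of $\psi$ as propositions. Label $T$ by their truth values and apply Lemma 18. At each state of the resulting cactus, glue covers of the $\chi_i$ that hold at its image. These formulae then hold at that state, so by positivity $\psi$ holds on the lifted lasso. Heights and numbers of children remain $O(n)$.

Now apply Lemmas 14 and 16. A fixed CTL\* formula can be checked on explicit systems in nondeterministic logarithmic space [KVW00]. So a guessed subsystem can be checked in polynomial time, and a symbolic system in polynomial space. ∎

## 5 Recognizing gates

### 5.1 The upper bound

**Proposition 22.** *Whether the language of a given Büchi automaton has a gate is decidable in polynomial space.*

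*Proof.* If a gate exists, Lemma 14 excludes the first alternative of Lemma 16. Hence a gate exists iff there are $G_0,G_1,A,D$ such that:

- the profile of $G_0$ is included in that of $G_1$;
- the equivalences of Definition 12 are equalities of profiles;
- $D[G_1]$ has a witness and $D[G_0]$ has none.

By Lemma 17, these conditions can be checked from four profiles with at most three ports each. It remains to generate, nondeterministically, exactly the profiles of systems.

Let $G$ have at most three ports. Each of its $O(k^2)$ facts is established by a finite path or a lasso. Build $G'$ from the ports alone by adding, for each fact, a fresh path or lasso with the same trace, attached to the same ports. Then $G'$ has all the facts of $G$. It has no others, because it maps to $G$ by a homomorphism fixing the ports.

It thus suffices to guess $O(k^2)$ words, two for each lasso and one for each path. We guess each word letter by letter, keeping only its first letter and two Boolean $k\times k$ matrices. These record the runs on the word, and the runs that use an accepting edge. They determine the profile of $G'$. Savitch's theorem concludes the proof. ∎

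### 5.2 Embedding tilings

An instance $I$ of *exponential corridor tiling* consists of a set $\Delta$ of tiles, relations $H,V\subseteq\Delta^2$, tiles $t_0,t_1$, and $m\ge1$ in unary. It asks for a rectangle of width $2^m$ that respects $H$ horizontally and $V$ vertically, begins with $t_0$ and ends with $t_1$. This problem is EXPSPACE-complete [vEB97].

We combine it with Example 20. A word will be allowed to break the alternation, provided that its violations spell the address of an error in a proposed tiling. Skipping a loop writes one bit, and traversing it twice writes the other. If every proposed tiling has an error, a long witness can therefore always be cut short.

**Errors.** Let $\Gamma=\Delta\cup\{0,1,\#\}$. A *block* is an $m$-bit address followed by a tile. A word $x\in\Gamma^*$ is *well formed* if:

- it begins with $0^mt_0$ and ends with $1^mt_1\#$;
- every block $\alpha t$ with $\alpha\ne1^m$ is followed by a block $(\alpha+1)t'$ with $(t,t')\in H$;
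- every block with address $1^m$ is followed by $\#$;
- every $\#$ ends $x$ or is followed by a block with address $0^m$.

For $\alpha\in\{0,1\}^m$, let $\mathrm{Err}_\alpha$ contain the words that are not well formed, and the words with a factor $\alpha t\,v\,\alpha t'$ where $(t,t')\notin V$ and $v$ contains exactly one $\#$. Then $I$ has a solution iff some word lies in no $\mathrm{Err}_\alpha$.

Each $\mathrm{Err}_\alpha$ is a finite union of *monomials*, that is, products of letters and of sets $B^*$ with $B\subseteq\Gamma$. This is clear for the vertical errors. Every other error is detected by a prefix, suffix or factor of bounded length, or by $x$ being too short.

**The language.** Take four new letters $a_0,a_1,c,d$. The *output* of $w\in\{a_0,a_1,c\}^*$ is produced by reading $w$ while remembering the last letter other than $c$. The memory is initially $a_0$. Reading $a_i$ with memory $a_i$ outputs the bit $i$, and every other step is *silent*.

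Let $L_I$ consist of the words $x\,a_0\,w\,d^\omega$, with $x\in\Gamma^*$ and $w\in\{a_0,a_1,c\}^*$, such that the output of $w$ either is empty or begins with some $\alpha\in\{0,1\}^m$ for which $x\in\mathrm{Err}_\alpha$.

**Lemma 23.** *An LTL formula defining $L_I$ can be computed in polynomial time.*

*Proof.* We represent letters by singleton sets of propositions, and use letters and sets of letters as tests. Put
$$r_i=a_i\wedge\mathrm X(c\,\mathrm U\,a_i),\qquad r=r_0\vee r_1,$$
$$\beta_{1,i}=\neg r\,\mathrm U\,r_i,\qquad\beta_{j+1,i}=\neg r\,\mathrm U\,(r\wedge\mathrm X\beta_{j,i}).$$
At every position up to the first $a_0$, the formula $\beta_{j,i}$ says that the $j$-th output bit exists and equals $i$. Next put
$$\mathrm{at}_t=\mathrm X^mt\wedge\bigwedge_{j=1}^m\big((\beta_{j,0}\wedge\mathrm X^{j-1}0)\vee(\beta_{j,1}\wedge\mathrm X^{j-1}1)\big),$$
$$\mathrm{vert}=\bigvee_{(t,t')\notin V}\mathrm F\Big(\mathrm{at}_t\wedge\big(\neg\#\ \mathrm U\ (\#\wedge\mathrm X(\neg\#\ \mathrm U\ \mathrm{at}_{t'}))\big)\Big).$$
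The formula $\mathrm{vert}$ expresses a vertical error at the announced address. A formula $\mathrm{bad}$ of polynomial size says that $x$ is not well formed, by comparing adjacent blocks bit by bit. The required formula is the conjunction of
$$\Gamma\ \mathrm U\ \big(a_0\wedge(\{a_0,a_1,c\}\ \mathrm U\ \mathrm Gd)\big)$$
and
$$\mathrm G\neg r\ \vee\ \big((\beta_{m,0}\vee\beta_{m,1})\wedge(\mathrm{bad}\vee\mathrm{vert})\big).$$
∎

### 5.3 Soundness and completeness

**Lemma 24.** *If $I$ has a solution, then $L_I$ has a gate. Otherwise $\mathrm{ct}^{\mathrm{rd}}_{L_I}(n)=O(n)$.*

*Proof.* Suppose that $x$ lies in no $\mathrm{Err}_\alpha$. Prefix the systems of Example 20 with a path of trace $x$. Their witnesses must have empty output, so they still have length at least $2^j$. The threshold is not polynomial, and Theorem 19 gives a gate.

Now suppose that $I$ has no solution. Let $\mathrm{rd}(T)\le n$ and consider a witness with trace $xa_0wd^\omega$. There is an address $\alpha$ such that $x\in\mathrm{Err}_\alpha$ and the output of $w$ is empty or begins with $\alpha$. For a nonempty output this is the definition of $L_I$. For an empty output it holds because every $x$ has an error. We shorten the three parts of the witness separately.

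The word $x$ belongs to one of the monomials of $\mathrm{Err}_\alpha$. Removing closed subpaths within each factor $B^*$ gives a path of length $O(n)$, with the same endpoints, whose trace is still in $\mathrm{Err}_\alpha$. The part with trace $d^\omega$ can be replaced by a lasso of length at most $n$.

For the middle part, call a path *good* if it has the same endpoints as that part, its trace is in $\{a_0,a_1,c\}^*$, and its output is empty or begins with $\alpha$. Let $\sigma$ be a shortest good path. Let $\sigma'$ be its prefix up to the $m$-th output, or all of $\sigma$ if there is no output. By minimality, the rest of $\sigma$ is simple.

If $\sigma'$ does not contain $2mn$ consecutive silent steps, then $|\sigma|\le2m^2n+n$, as required.

Otherwise consider the first such stretch. It starts within $2m^2n$ steps, and the output before it is a proper prefix of $\alpha$. Any $n$ consecutive steps repeat a state, so the stretch contains successive nonempty closed subpaths $\lambda_1,\dots,\lambda_{2m}$ that do not overlap. Each of them changes the memory, since otherwise it could be removed from $\sigma$.

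Let $j$ be odd, and suppose that $\lambda_j$ changes the memory from $a_i$ to $a_{1-i}$. As it is silent, its first and last letters other than $c$ are both $a_{1-i}$.

- If we traverse $\lambda_j$ twice, the second traversal outputs exactly the bit $1-i$.
- If we omit $\lambda_j$, the memory stays $a_i$. The next letter other than $c$ occurs no later than in $\lambda_{j+1}$. It is $a_i$, because the original stretch is silent. We therefore output exactly the bit $i$.

In both cases the memory agrees with that of $\sigma$ by the end of $\lambda_{j+1}$. The choices for $\lambda_1,\lambda_3,\dots,\lambda_{2m-1}$ are thus independent, and we can use them to output the missing bits of $\alpha$. The modified stretch has length at most $4mn$.

We finish with the remainder of $\sigma$, with its loops erased. The result is a good path, so $|\sigma|\le2m^2n+4mn+n$. Joining the three parts gives a lasso witness of length $O(n)$. ∎

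### 5.4 Consequences

**Theorem 25.** *Given an LTL formula $\phi$, each of the following questions is EXPSPACE-complete:*

1. *whether $L(\phi)$ has a gate;*
2. *whether $\mathrm{ct}^{\mathrm{rd}}_{L(\phi)}$ is polynomially bounded;*
3. *whether $\mathrm{ct}^{\mathrm{rd}}_{L(\phi)}(n)=O(n)$.*

*Proof.* Lemmas 23 and 24, with Theorem 19, give all three lower bounds. For the upper bounds, translate $\phi$ into a Büchi automaton of exponential size. The first two questions are then settled by Proposition 22 and Theorem 19. For the third, linearity of the threshold of a Büchi automaton is decidable in polynomial space [BOW12]. ∎

## 6 Discussion

### 6.1 Other routes to completeness

Suppose that $L$ has a gate, and that some algorithm with a SAT oracle decides whether a symbolic system $T$ has a witness, in time polynomial in $\mathrm{rd}(T)$ and the size of the circuits. Then Theorem 19 gives $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$. With an oracle from any fixed level of the polynomial hierarchy, the hierarchy would still collapse. Theorem 9 gives the same conclusions for traps and the diameter.

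These statements apply equally to induction, to interpolation and to proof procedures for schemata. They concern the worst case, and do not prevent such methods from outperforming BMC on particular systems.

### 6.2 Variants of the definitions

The recurrence diameter is often measured only on simple paths from the root. Let $r$ be this smaller quantity, and discard the unreachable states. Then $r\le\mathrm{rd}(T)\le r^2$, so Theorems 19 and 21 also hold for $r$. To see the upper bound, take a simple path $\pi$ and a simple path $\sigma$ from the root to its first state. The states of $\sigma$ cut $\pi$ into at most $r$ segments. Each segment extends a prefix of $\sigma$ to a simple path, so it has at most $r$ states.

We allowed states without successors, but the lower bounds do not need them. The systems of Lemma 8 have none. In a gate for a language or an existential formula, both holes of $A$ are reachable and an infinite path starts at the root of $G_1$, since otherwise $G_1\le G_0$. Replace $G_0$ by the equivalent system $A[G_0,G_1]$. An infinite path then starts from every gluing state in Lemma 14. The states from which no infinite path starts can therefore be deleted from the four pieces once and for all.

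## 7 Conclusion and future work

For a fixed ω-regular language and either measure of a system, BMC is complete at polynomial depth or symbolic model checking remains PSPACE-complete. For LTL formulae and the diameter, one sequential schema decides which case holds. For the recurrence diameter, the decision is EXPSPACE-complete.

*Future work.* Theorem 21 relies on cactus covers, and our construction of them does not extend to the existential μ-calculus. We do not know whether the dichotomy holds for that logic. We also leave open a branching-time version of Theorem 9, and the identification of natural fragments of LTL in which gates can be recognized in polynomial space.
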